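# Sharp Minimax Estimation of Many Variance Components from a Single Gaussian Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y$ be one centered Gaussian vector in $\mathbb R^p$. Its covariance is an unknown linear combination of known matrices and lies within a factor $\kappa\ge2$ of a known member of the model. The matrices need not commute. We show that efficient estimation is controlled by a single number, the leverage $h$ of the model. If $\kappa^{10}h$ is below an absolute constant, there is an exactly unbiased estimator whose covariance is at most $1+O(\kappa^{10}h)$ times the Cramér–Rao matrix. Neither $p$ nor the number of parameters enters this bound. For fixed $\kappa$, the minimax risk of every linear functional, relative to its Cramér–Rao bound, is $1+O(h)$, and this order cannot be improved in general. The method extends to holomorphic functionals when $h\log^3p$ is small. As an application, we treat $d$ correlated Brownian motions, each observed with Gaussian noise at about $n$ well spread, asynchronous times. If their covariance is constant on each of $B$ equal intervals, and its eigenvalues and the noise variances are bounded above and below, sharp minimax estimation is possible as soon as $dB=o(\sqrt n)$.

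*Key words and phrases:* Asynchronous observations, Cramér–Rao bound, Hermite polynomials, leverage, microstructure noise, minimax, oracle estimator, variance components.

## 1. Introduction

Consider a single observation

$$Y\sim\mathcal N_p(0,\Sigma_\theta),\qquad \Sigma_\theta=\sum_{j=1}^r\theta_jK_j, \tag{1.1}$$

where $K_1,\dots,K_r$ are known, linearly independent symmetric matrices. Fix a positive definite member $\Gamma=\Sigma_{\theta_0}$ of the model and a number $\kappa\ge2$, and set

$$\Theta_\kappa=\{\theta:\ \kappa^{-1}\Gamma\preceq\Sigma_\theta\preceq\Gamma\}.$$

The matrix $\Gamma$ itself may be arbitrarily ill conditioned. The Fisher information is $\mathcal I(\theta)_{jk}=\frac12\operatorname{tr}(\Sigma_\theta^{-1}K_j\Sigma_\theta^{-1}K_k)$, and the Cramér–Rao bound for $v^t\theta$ is $\mathrm{CR}_\theta(v)=v^t\mathcal I(\theta)^{-1}v$. We ask when one estimator can come close to this bound for all $v$ and all $\theta\in\Theta_\kappa$.

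At a given $\theta$ the bound is attained by a quadratic form $Y^tF_*Y$ (Rao (1971)). This is only an oracle, because $F_*$ depends on $\theta$ except in algebraically special models (Seely (1971)). Cai, Munk and Schmidt-Hieber (2010) mimic the oracle for Brownian motion in Gaussian noise, where $r=2$. They diagonalize both matrices, estimate the weights from one part of the spectrum, and apply them to another, independent part. The resulting estimator is sharp minimax on compact parameter sets.

This device needs a common eigenbasis, which is generally lost when the volatility varies in time or several assets are observed asynchronously. For fixed $r$ one can simply estimate the weights from the same data. For large $r$ the resulting bias can accumulate. Take, for instance, $J$ independent copies of a model, each with its own parameters, and estimate a sum of one parameter per copy. A bias in each copy then grows like $J$, whereas the standard deviation grows like $\sqrt J$.

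We show that independence can be dispensed with. Let $E_1,\dots,E_r$ be a Frobenius-orthonormal basis of the span of the matrices $\Gamma^{-1/2}K_j\Gamma^{-1/2}$, and define the *leverage*

$$h=\Big\|\sum_{j=1}^rE_j^2\Big\|. \tag{1.2}$$

It does not depend on the basis, and taking traces gives $h\ge r/p$. For diagonal matrices it is the largest diagonal entry of the hat matrix, as in Huber (1973). For $m$ replicates of any linear covariance model in dimension $d$, it is at most $(d+1)/(2m)$. It is unchanged by taking independent copies with their own parameters.

Our main result is that, if $2025\,\kappa^{10}h\le1$, there is an unbiased estimator with

$$\operatorname{Cov}_\theta(\hat\theta)\preceq(1+2025\,\kappa^{10}h)\,\mathcal I(\theta)^{-1}\qquad\text{for all }\theta\in\Theta_\kappa .$$

No estimator, biased or not, improves on the Cramér–Rao bound uniformly over $\Theta_\kappa$ by more than a factor $1-O(h)$. In some models every estimator loses a factor $1+ch$. For models with $h\asymp r/p$ and fixed $\kappa$, efficiency therefore holds in the whole range $r=o(p)$.

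The idea is to prescribe the Hermite expansion of the estimator at every $\theta$ simultaneously, with the oracle as its quadratic term. Such expansions come from one function of the data exactly when they solve a system of heat equations. Small leverage makes this system solvable with dimension-free bounds.

Classical efficiency theory for (1.1) keeps $r$ fixed; see Anderson (1973), Miller (1977) and Jiang (1996). Dicker and Erdogdu (2017) give finite-sample results for two components. Zwiernik, Uhler and Richards (2017) study the likelihood when the number of replicates exceeds a multiple of the dimension. Closest to our setting are Ekvall and Bottai (2025), who allow one observation and growing $r$. Under a condition related to (1.2), they prove normality of the score at the true parameter. This gives confidence regions, but no efficient point estimator.

For noisy high-frequency data, Reiß (2011) obtained the efficiency bound for integrated volatility, and Bibinger, Hautsch, Malec and Reiß (2014) treated a fixed number of asynchronously observed assets. Their volatility classes are nonparametric. Ours consists of step functions, but we allow irregular designs and a growing number of assets.

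Several ingredients of our proofs come from elsewhere. Hermite polynomials are a standard tool for functional estimation with known variance; see Cai and Low (2011). Our recursion resembles that for higher-order influence functions (Robins, Li, Tchetgen and van der Vaart (2008)) and Fedosov's (1994) construction of flat sections. Lemma 1 follows the pattern of Hörmander's (1965) $L^2$ estimate. Efficient estimation of smooth functionals from independent Gaussian samples, using the iterated bootstrap and smoothness in operator norm, is due to Koltchinskii (2021) and Koltchinskii and Zhilova (2021).

Section 2 contains the estimators, the minimax bounds and the application to Brownian motion. Section 3 discusses computation and gives a bootstrap form of the estimator. Section 4 describes extensions and limitations. Three technical lemmas are proved in Appendix A.

*Notation:* We write $\|\cdot\|$ for operator norms and $|\cdot|$ for Hilbert norms, including the Frobenius norm of matrices and arrays. We set $\partial_j=\partial/\partial\theta_j$ and let $\nabla^k$ be the array of all ordered $k$th derivatives in $\theta$. The gradient in $x\in\mathbb R^p$ is $\nabla_x$. Positive constants $c,C$ are absolute unless stated otherwise, and $c_\kappa,C_\kappa$ depend only on $\kappa$.

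## 2. Estimators and Sharp Minimax Bounds

Replacing $Y$ by $\Gamma^{-1/2}Y$ and changing the parameter linearly, we may assume $\Gamma=I$ and $K_j=E_j$. Let $Vu=\sum_ju_jE_j$. Then $V$ is an isometry and $\Sigma_\theta=V\theta$. For every matrix $X$ and every $\theta\in\Theta_\kappa$,

$$\sum_j|E_jX|^2\le h|X|^2,\qquad \|Vu\|\le\sqrt h\,|u|,\qquad \tfrac12I\preceq\mathcal I(\theta)\preceq\tfrac{\kappa^2}2I. \tag{2.1}$$

Let $y_j,y_j'\in\mathbb R^p\otimes H$ for a Hilbert space $H$. The first inequality in (2.1) and Cauchy–Schwarz give

$$\Big|\sum_{i,j}\langle E_iy_j,E_jy_i'\rangle\Big|\le h\,|y|\,|y'|. \tag{2.2}$$

Equip the polynomials in $x\in\mathbb R^p$ with the Fischer inner product, in which monomials are orthogonal and $|x^\alpha|^2=\alpha!$. Multiplication by $x_a$ is then adjoint to $\partial/\partial x_a$. On the space $\mathcal H_n$ of homogeneous polynomials of degree $n$, Euler's identity gives $|\nabla_xP|^2=n|P|^2$. Define

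$$L_j=\tfrac12\operatorname{tr}(E_j\nabla_x^2),\qquad L_\theta=\sum_j\theta_jL_j .$$

The $L_j$ commute with each other, and $L_j^*$ is multiplication by $\frac12x^tE_jx$.

We use the Hermite expansion in the following form; see Janson (1997, Chapters 3 and 4). For a polynomial $\phi$, let $P(x)=\mathrm E_\theta\phi(x+Y)=e^{L_\theta}\phi(x)$, with homogeneous parts $P^{(n)}$. Then

$$\phi(Y)=\sum_n\big(e^{-L_\theta}P^{(n)}\big)(Y), \tag{2.3}$$

and the summands are orthogonal under $\theta$. The $n$th summand has second moment $|P^{(n)}\circ\Sigma_\theta^{1/2}|^2$, which is at most $|P^{(n)}|^2$ if $\Sigma_\theta\preceq I$.

### 2.1. Mimicking an oracle without splitting the data

Call $\eta=(\eta_1,\dots,\eta_r)\in\mathcal H_n^r$ *closed* if $L_i\eta_j=L_j\eta_i$ for all $i,j$. Let $\mathcal Z_n$ be the space of closed tuples.

**Lemma 1.** *If $nh\le1/4$, there is a linear map $S_n:\mathcal Z_n\to\mathcal H_{n+2}$ with $\|S_n\|\le2$ and $L_jS_n\eta=\eta_j$ for all $j$.*

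*Proof.* The product rule gives $L_iL_j^*=L_j^*L_i+\frac12\delta_{ij}+x^tE_jE_i\nabla_x$. Hence

$$\Big|\sum_jL_j^*\eta_j\Big|^2=\sum_{i,j}\langle L_i\eta_j,L_j\eta_i\rangle+\frac12|\eta|^2+\sum_{i,j}\langle E_i\nabla_x\eta_j,E_j\nabla_x\eta_i\rangle .$$

For closed $\eta$ the first sum is nonnegative. By (2.2), the last sum is at least $-h|\nabla_x\eta|^2=-nh|\eta|^2$. Thus the left side is at least $|\eta|^2/4$.

The map $LP=(L_jP)_j$ sends $\mathcal H_{n+2}$ into $\mathcal Z_n$, and its adjoint is $L^*\eta=\sum_jL_j^*\eta_j$. We have shown that $LL^*\succeq I/4$ on $\mathcal Z_n$. Take $S_n=L^*(LL^*)^{-1}$. □

For a vector- or matrix-valued polynomial $F$, a given $\theta$ and $z>0$, write

$$[F]_z=\sum_{k\ge0}\frac{z^k}{k!}|\nabla^kF(\theta)| .$$

The next theorem turns a quadratic oracle with polynomial weights into a statistic.

**Theorem 1.** *Let $f$ be a real polynomial on $\mathbb R^r$. Let $F$ be a polynomial with values in the symmetric matrices such that $V^*F=\nabla f$. Assume that $\deg F\le\ell$, where $1\le\ell\le1/(8h)$. Then there is a polynomial $\phi$ of degree at most $2\ell+2$, depending linearly on $(f,F)$, such that*

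*(i) $\mathrm E_\theta\phi(Y)=f(\theta)$ whenever $\Sigma_\theta\succ0$,*

*(ii) for $\theta\in\Theta_\kappa$,*
$$\phi(Y)=f(\theta)+\operatorname{tr}\big[F(\theta)(YY^t-\Sigma_\theta)\big]+R_\theta,$$
*where the three terms are orthogonal and $\mathrm E_\theta R_\theta^2\le15\,[F]_z^2/z^2$ for every $z\ge3\ell$.*

*Proof.* We construct polynomial maps $\theta\mapsto P_k(\theta)\in\mathcal H_{2k}$ with

$$L_jP_k=\partial_jP_{k-1},\qquad k=1,\dots,\ell+1. \tag{2.4}$$

Put $P_0=f$ and $P_1=x^tFx$. Then (2.4) holds for $k=1$, because $V^*F=\nabla f$. Suppose it holds for some $k\le\ell$. The expression $L_i\partial_jP_k=\partial_i\partial_jP_{k-1}$ is symmetric in $i$ and $j$, so $\nabla P_k(\theta)$ is closed. By Lemma 1,

$$P_{k+1}=S_{2k}\nabla P_k$$

satisfies (2.4). Each step lowers the degree in $\theta$, so $\nabla P_{\ell+1}=0$.

The sum $P=\sum_{k=0}^{\ell+1}P_k$ therefore satisfies $\partial_jP=L_jP$ for all $j$. Consequently

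$$\phi=e^{-L_\theta}P(\theta)$$

has zero derivative in $\theta$, and is a function of $x$ alone. For every $\theta$, its expansion (2.3) has the homogeneous parts $P_k(\theta)$. This proves (i) and the decomposition in (ii), with $\mathrm E_\theta R_\theta^2\le\sum_{k\ge2}|P_k|^2$.

Since $S_{2k}$ does not depend on $\theta$, we have $|\nabla^iP_{k+1}|\le2|\nabla^{i+1}P_k|$ for every $i\ge0$. Iterating gives

$$|P_{k+1}|^2\le4^k|\nabla^kP_1|^2=2\cdot4^k|\nabla^kF|^2 .$$

Finally, $|\nabla^kF|\le k!\,z^{-k}[F]_z$, and $k!\le\ell^{k-1}$ for $1\le k\le\ell$. Hence

$$\mathrm E_\theta R_\theta^2\le\frac{8[F]_z^2}{z^2}\sum_{k\ge1}\Big(\frac{4\ell^2}{z^2}\Big)^{k-1}\le\frac{15[F]_z^2}{z^2}.\qquad\square$$

### 2.2. Estimation of $\theta$

We now choose the weights. Let $\Pi^\perp=I-VV^*$ and $\mathcal A_\theta X=X-\Sigma_\theta X\Sigma_\theta$, and define

$$\Psi_m(\theta)=\sum_{s=0}^m(\Pi^\perp\mathcal A_\theta)^sV. \tag{2.5}$$

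This is a polynomial of degree at most $2m$ in $\theta$, and $V^*\Psi_m=I$. The matrix $\Psi_mv$ results from $m$ steps of projected gradient descent on the variance of a quadratic unbiased estimator of $v^t\theta$. By Lemma A.1, it converges to the oracle weight $F_*$ and has small derivatives in $\theta$.

**Theorem 2.** *Assume model (1.1), and let $2025\,\kappa^{10}h\le\epsilon\le1$. There is an estimator $\hat\theta$, polynomial in $Y$ of degree at most $7\kappa^2\log(\kappa^2/\epsilon)$, such that*

*(i) $\mathrm E_\theta\hat\theta=\theta$ whenever $\Sigma_\theta\succ0$,*

*(ii) $\operatorname{Cov}_\theta(\hat\theta)\preceq(1+\epsilon)\,\mathcal I(\theta)^{-1}$ for all $\theta\in\Theta_\kappa$,*

*(iii) along any sequence of such models with $\epsilon\to0$, and for any choice of $\theta\in\Theta_\kappa$ and $v\ne0$,*
$$v^t(\hat\theta-\theta)\big/\sqrt{\mathrm{CR}_\theta(v)}\ \xrightarrow{\ L\ }\ \mathcal N(0,1).$$

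*Proof.* Put $m=\lceil\kappa^2\log(\kappa^2/\epsilon)\rceil$, $\ell=2m$ and $z_0=1/(5\kappa^2\sqrt h)$. Since $\log y\le\sqrt y$,

$$\ell\le3\kappa^2\log(\kappa^2/\epsilon)\le3\kappa^3/\sqrt\epsilon\le z_0/3 .$$

In particular $8\ell h\le1$. Apply Theorem 1 to $f=v^t\theta$ and $F=\Psi_mv$. By linearity in $v$, the result has the form $v^t\hat\theta$. This gives (i) and the bound on the degree.

(ii) Lemma A.1 (iii) gives $[F]_{z_0}\le2\kappa^2|v|$. By (2.1), $\mathrm{CR}_\theta(v)\ge2|v|^2/\kappa^2$. Therefore

$$\mathrm E_\theta R_\theta^2\le1500\,\kappa^8h|v|^2\le750\,\kappa^{10}h\,\mathrm{CR}_\theta(v)\le\tfrac\epsilon2\,\mathrm{CR}_\theta(v).$$

By Lemma A.1 (ii), the quadratic term has variance at most $(1+\epsilon/4)\mathrm{CR}_\theta(v)$. Adding the two bounds proves (ii).

(iii) The same bounds show that $v^t(\hat\theta-\theta)$ differs from $\operatorname{tr}[F_*(YY^t-\Sigma_\theta)]$ by a variable with second moment at most $\epsilon\,\mathrm{CR}_\theta(v)$. The oracle term has variance $\mathrm{CR}_\theta(v)$ and is a weighted sum of independent centered $\chi_1^2$ variables. By Lemma A.1 (i), the weights are the eigenvalues of $\Sigma_\theta^{-1/2}(Vu)\Sigma_\theta^{-1/2}$ for some $u$. By (2.1), the ratio of their maximum modulus to their Euclidean norm is at most $\kappa\sqrt h\to0$. Lindeberg's theorem applies. □

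To see that the bound is sharp, define for $v\ne0$

$$\mathcal R(v)=\inf_{\hat f}\sup_{\theta\in\Theta_\kappa}\frac{\mathrm E_\theta(\hat f-v^t\theta)^2}{\mathrm{CR}_\theta(v)},$$

where the infimum is over all estimators. The proof below uses the van Trees inequality and its weighted form; see Gill and Levit (1995).

**Theorem 3.** *(i) In every model (1.1), $\mathcal R(v)\ge(1+425h)^{-1}$. Hence, if $2025\,\kappa^{10}h\le1$,*
$$1-425\,h\le\mathcal R(v)\le1+2025\,\kappa^{10}h .$$

*(ii) For every integer $k\ge1$ there are a model with $h\le1/k$ and $\kappa=8$, and a vector $v$, such that $\mathcal R(v)\ge1+c/k$.*

*Proof.* (i) Let $\theta(s)$ solve $\dot\theta=\mathcal I(\theta)^{-1}v/\sqrt{\mathrm{CR}_\theta(v)}$ with $\theta(0)=\frac34\theta_0$. The Fisher information for $s$ equals one, and $f(s)=v^t\theta(s)$ satisfies $f'(s)^2=\mathrm{CR}_{\theta(s)}(v)$.

While the curve is in $\Theta_2$, we have $|\dot\Sigma|\le\sqrt2$ and hence $\|\dot\Sigma\|\le\sqrt{2h}$. It therefore stays in $\Theta_2$ for $|s|\le s_0=1/(4\sqrt{2h})$. There

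$$|u^t\dot{\mathcal I}u|\le2\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|\,u^t\mathcal Iu\le4\sqrt{2h}\,u^t\mathcal Iu$$

for all $u$, so that $|f''/f'|\le2\sqrt{2h}$.

Take the prior density $w(s)=s_0^{-1}\cos^2(\pi s/(2s_0))$ on $[-s_0,s_0]$. Its Fisher information is $32\pi^2h$. If $p_s$ denotes the density of $Y$, integration by parts in $s$ gives

$$\iint(\hat f-f)\,\partial_s(wp_s/f')\,ds\,dy=1 .$$

By Cauchy–Schwarz,

$$1\le\int\frac{\mathrm E_s(\hat f-f)^2}{f'^2}\,w\,ds\ \cdot\Big(1+\int\Big(\frac{w'}w-\frac{f''}{f'}\Big)^2w\,ds\Big).$$

The last integral is at most $(\sqrt{32}\,\pi+2\sqrt2)^2h\le425h$. The upper bound follows from Theorem 2.

(ii) Let a block consist of three groups of $k$ independent variables, with variances $a+b$, $a-b$ and $a$. Take $J$ independent blocks with their own parameters, and let $\Gamma=2I$. The hat matrix has equal rows within each group, so $h\le1/k$. We estimate the sum of the $J$ parameters $a$.

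Let $s_1,s_2,s_3$ be the mean squares of the three groups in a block, and let $U=(s_1+s_2)/2-s_3$. The centered oracle for $a$ is

$$\psi=s_3-a+\frac{2a^2}{3a^2+b^2}\,U .$$

Consider the points $\vartheta_0=(1,\frac12)$ and $\vartheta_1=(1,\frac12+\frac1{10\sqrt k})$. Denote their densities by $p_i$, their oracles by $\psi_i$, and their Cramér–Rao bounds by $\nu_i\le2/k$. Let $\bar\nu=(\nu_0+\nu_1)/2$.

Give each block an independent fair label $i\in\{0,1\}$ and the parameter $\vartheta_i+s\,\mathcal I(\vartheta_i)^{-1}(1,0)^t$. Given the label, the score at $s=0$ is $\psi_i$. With the label hidden, the information per block is continuous in $s$, and at zero it equals

$$\iota=\bar\nu-\frac12\int\frac{p_0p_1}{p_0+p_1}(\psi_0-\psi_1)^2 .$$

We have $|\psi_0-\psi_1|\ge c|U|/\sqrt k$. Pinsker's inequality gives $\int\min(p_0,p_1)\ge1/2$. Since $ks_3\sim\chi_k^2$ is independent of $s_1,s_2$, there is a $c'>0$ with $\mathrm P_0(|U|\le c'/\sqrt k)\le1/4$ for all $k$. It follows that $\bar\nu-\iota\ge c/k^2$.

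Now give $s$ the squared-cosine prior on $[-J^{-1/4},J^{-1/4}]$, and let $J\to\infty$ with $k$ fixed. All parameters then lie in $\Theta_8$. The functional differs from $J+sJ\bar\nu$ by $O(J^{1/4})$ in $L^2$. By the van Trees inequality, its Bayes risk is at least $(1-o(1))J\bar\nu^2/\iota$. The prior mean of its Cramér–Rao bound is $(1+o(1))J\bar\nu$. Thus $\mathcal R(v)\ge\bar\nu/\iota-o(1)\ge1+c/k$ for large $J$. □

### 2.3. Estimation of nonlinear functionals

Theorem 1 also removes the bias caused by nonlinearity of the functional. We keep the normalization $\Gamma=I$, $K_j=E_j$.

**Theorem 4.** *Let $f:\Theta_\kappa\to\mathbb R$ extend holomorphically to $\{\theta\in\mathbb C^r:\|\Sigma_\theta-I\|<1-1/(2\kappa)\}$, with $|\nabla f|\le M$ there. If $h\log^3(2p)\le c_\kappa$, there is a polynomial estimator $\hat f$ such that, for all $\theta\in\Theta_\kappa$,*

$$\mathrm E_\theta(\hat f-f(\theta))^2\le\mathrm{CR}_\theta(\nabla f(\theta))+C_\kappa M^2h\log(2p).$$

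*Proof.* Let $f_n$ be the Taylor polynomial of $f$ at $\theta_0$ of degree $n=\lceil4\kappa\log(4\kappa p)\rceil$, and let $w=\nabla f_n$. On the complex ball $\|\Sigma_\theta-I\|\le1-3/(4\kappa)$, Cauchy's estimate along lines through $\theta_0$ gives

$$|\nabla f-w|\le4\kappa M\Big(1-\frac1{4\kappa}\Big)^n\le M/p .$$

In particular $|w|\le2M$ there. For $\theta\in\Theta_\kappa$ we have $|\theta-\theta_0|\le\sqrt p$, so $(f-f_n)^2\le M^2/p\le M^2h$.

Let $g_1,\dots,g_k$ be independent standard normal vectors in $\mathbb R^r$. The bound $\mathrm P(\|Vg_1\|\ge t)\le2p\,e^{-t^2/(2h)}$ of Tropp (2012) implies $\mathrm E\|Vg_1\|^2\le Ch\log(2p)$. At $\theta\in\Theta_\kappa$, apply Cauchy's estimate in the directions $g_i$ with radii $1/(4\kappa k\|Vg_i\|)$. This gives

$$|\nabla^kw|^2=\mathrm E|\partial_{g_1}\cdots\partial_{g_k}w|^2\le4M^2(4\kappa k)^{2k}\big(Ch\log(2p)\big)^k .$$

Let $z=c/(\kappa^2\sqrt{h\log(2p)})$ with $c$ small. Since $k^k\le e^kk!$, we obtain $[w]_z\le4M$.

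Put $F=\Psi_mw$ with $m=\lceil\kappa^2\log(\kappa p)\rceil$, and $\ell=2m+n\le C_\kappa\log(2p)$. Lemma A.1 (iii) gives $[F]_z\le8\kappa^2M$. The assumption on $h$ ensures $z\ge3\ell$ and $8\ell h\le1$. Theorem 1 now provides an unbiased estimator of $f_n$ with $\mathrm E_\theta R_\theta^2\le C_\kappa M^2h\log(2p)$. By Lemma A.1 (ii) and (2.1), its quadratic term has variance at most

$$(1+h)\,\mathrm{CR}_\theta(w)\le\mathrm{CR}_\theta(\nabla f)+CM^2h .$$

Adding the squared bias completes the proof. □

An example is $f=\log\det\Sigma_\theta$, which determines the entropy of $Y$. Here we may take $M=2\kappa\sqrt p$. Since $\nabla f=2\mathcal I(\theta)\theta$, the Cramér–Rao bound is $2p$. The van Trees inequality in the scale family $e^sI$ gives the lower bound $2p(1-C/p)$. For fixed $\kappa$, the minimax risk is therefore $2p(1+o(1))$ whenever $h\log^3(2p)\to0$.

### 2.4. Brownian motions corrupted with Gaussian noise

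Let $W$ be a standard Brownian motion in $\mathbb R^d$, and consider the observations

$$Y_{a,i}=X_a(t_{a,i})+\tau_a\epsilon_{a,i},\qquad X(t)=\int_0^t\Xi(s)^{1/2}\,dW_s,\qquad a=1,\dots,d. \tag{2.6}$$

The $\epsilon_{a,i}$ are independent standard normal variables, independent of $W$. The times $t_{a,i}\in[0,1]$ are deterministic. The unknown matrix $\Xi(s)$ is constant on each of $B$ equal subintervals of $[0,1]$, and the $\tau_a^2$ are unknown as well. This is model (1.1) with $r=Bd(d+1)/2+d$. We assume

$$\kappa^{-1}I\preceq\Xi(s)\preceq I,\qquad\kappa^{-1}\le\tau_a^2\le1. \tag{2.7}$$

The only condition on the design is the following.

**(D)** For some multiple $N\ge2$ of $B$, each component is observed at least $N$ times in each of the $3N$ equal subintervals of $[0,1]$.

With $n$ roughly equidistant observations per component and $B=o(\sqrt n)$, one can take $N\asymp\sqrt n$.

**Theorem 5.** *Assume (2.6), (2.7) and (D), and let $dB/N\le c_\kappa$.*

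*(i) There is an unbiased estimator of $(\Xi,\tau_1^2,\dots,\tau_d^2)$ whose covariance is at most $1+C_\kappa dB/N$ times the inverse Fisher information, uniformly over (2.7).*

*(ii) For every nonzero linear functional, such as an entry of $\int_0^1\Xi(s)\,ds$, the minimax risk over (2.7) relative to the Cramér–Rao bound lies between $1-CdB/N$ and $1+C_\kappa dB/N$.*

*Proof.* Let $\Gamma$ correspond to $\Xi=I$ and $\tau_a=1$. The covariance of the data is monotone in $(\Xi,\tau^2)$, so (2.7) implies $\theta\in\Theta_\kappa$. Lemma A.2 gives $h\le CdB/N$, and Theorem 2 yields both upper bounds.

By (A.1), the curve in the proof of Theorem 3 (i) moves the original parameters at speed at most $C\sqrt{B/N}$. Run that proof with $h$ replaced by a sufficiently large multiple of $dB/N$. The curve then stays in (2.7), and the lower bound follows. □

The case $d=B=1$ with equidistant times is the model of Cai, Munk and Schmidt-Hieber (2010). For constant $\Xi$ and $N\asymp\sqrt n$, Theorem 5 allows $d=o(\sqrt n)$ components and hence $o(n)$ unknown parameters.

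## 3. Computational Aspects

The estimator of Theorem 2 is obtained by solving linear systems of size $p^{O(\ell)}$. No likelihood has to be maximized. The cost is polynomial for fixed $\kappa$ and $\epsilon$, but the exponent is large. We now show that a more familiar construction is also efficient when $h$ is small enough.

Let $q(x)=(x^tE_jx)_j$, and let $T=q(Y)$ be the least squares estimator of $\theta$. Fix $\kappa$ and $\epsilon\in(0,1]$, and take $F=\Psi_mv$ with $m$ as in the proof of Theorem 2. The plug-in estimator $Y^tF(T)Y$ has bias

$$b(\theta)=\mathrm E_\theta[Y^tF(T)Y]-v^t\theta,$$

which is a polynomial in $\theta$. For a polynomial $g$, let $\mathcal Tg$ be the polynomial $\theta\mapsto\mathrm E_\theta g(T)$. The fully iterated parametric bootstrap (Hall and Martin (1988)) leads to

$$v^t\check\theta=Y^tF(T)Y-g(T),\qquad g=\sum_{i\ge0}(I-\mathcal T)^ib. \tag{3.1}$$

**Theorem 6.** *There is $h_0=h_0(\kappa,\epsilon)>0$ such that, for $h\le h_0$, the series in (3.1) converges geometrically and $\check\theta$ satisfies (i) and (ii) of Theorem 2.*

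*Proof.* Let $|v|=1$ and $h\le1$. All degrees below are bounded in terms of $\kappa$ and $\epsilon$, and constants may depend on these two numbers.

*Convergence.* For a symmetric $k$-tensor $u$ on $\mathbb R^r$, put $g_u(t)=\langle u,t^{\otimes k}\rangle/k!$. Then $\mathcal Tg_u=g_{\mathcal T_ku}$, where $\mathcal T_ku=L^k(g_u\circ q)$ and $L^k$ is the array of the products $L_{j_1}\cdots L_{j_k}$. Taking adjoints gives

$$\langle u',\mathcal T_ku\rangle=\frac1{2^kk!}\sum_{\pi}\langle V^{\otimes k}u',\pi V^{\otimes k}u\rangle,$$

where $\pi$ runs through the permutations of the $2k$ tensor factors. The $2^kk!$ permutations that preserve the pairing each contribute $\langle u',u\rangle$. For any other $\pi$, some pair on the left shares exactly one factor with a pair on the right, and (2.2) bounds the term by $h|u'||u|$. Thus $\|\mathcal T_k-I\|\le Ch$. For small $h$ the series converges and $\mathcal Tg=b$, so $\check\theta$ is unbiased.

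*The averaged weights.* Fix $\theta\in\Theta_\kappa$, write $\Sigma=\Sigma_\theta$, and put $\tilde F(t)=\mathrm E_\theta F(T+t)$. Expand (2.5) using $\Sigma_{T+t}=\Sigma+\Delta+Vt$, where $\Delta=V(T-\theta)$. Every term of $F(T)-F(\theta)$, and of $\nabla^jF(T)$ for $j\ge1$, contains a factor $\Delta$ or a factor $E_i$ with a free index. By (2.1) and Lemma A.3,

$$|\tilde F(0)-F(\theta)|\le C\sqrt h,\qquad|\nabla^j\tilde F(0)|\le C\sqrt h\quad(j\ge1). \tag{3.2}$$

*The Hermite expansion.* For small symmetric $\Lambda$ and $G=(I-2\Sigma\Lambda)^{-1}$,

$$\mathrm E_\theta\,e^{(Y+x)^t\Lambda(Y+x)}=\det(G)^{1/2}e^{x^t\Lambda Gx}.$$

Differentiating in a direction $A$ multiplies the right side by $\operatorname{tr}(G\Sigma A)+x^tG^tAGx$. Put $\Lambda=V\lambda$ and compare Taylor coefficients in $\lambda$. For $\phi=v^t\check\theta$ this yields

$$P(x)=\mathrm E_\theta\phi(Y+x)=e^{x^t\Lambda Gx}\big[\rho+x^tG^t\tilde FGx\big]\Big|_{t=0}. \tag{3.3}$$

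In (3.3), $\lambda_j$ is read as $\partial/\partial t_j$, acting on $\rho$ or $\tilde F$. The scalar polynomial $\rho$ is $\operatorname{tr}(G\Sigma\tilde F)-\mathrm E_\theta g(T+t)$.

Let $\rho_k=\nabla^k\rho(0)$ and $\beta=\max_{k\ge1}|\rho_k|$. Expand the exponential and each $G$ in (3.3). The leading factor $\Lambda$ in $x^t\Lambda Gx$ maps a derivative index isometrically to a matrix. Each factor $\Lambda$ coming from a $G$ acts by $(X_j)_j\mapsto\sum_jX_j\Sigma E_j$ or its transposed version, which has norm at most $\sqrt h$. By (3.2), the part of $P$ of degree $2k\ge2$ is therefore

$$P_k=\mathbf 1_{\{k=1\}}\,x^tF(\theta)x+g_{\rho_k}\circ q+O\big(\sqrt h\,(1+\beta)\big)$$

in Fischer norm.

Unbiasedness and $\partial_jP=L_jP$ give $L^kP_k=\nabla^k(v^t\theta)$. Moreover $L(x^tFx)=v$, and $\|L\|\le n/2$ on $\mathcal H_n$ by Bessel's inequality. It follows that $|\mathcal T_k\rho_k|\le C\sqrt h(1+\beta)$ for all $k\ge1$. Hence $\beta\le C\sqrt h$ for small $h$.

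By (2.3), $v^t(\check\theta-\theta)$ is thus within $C\sqrt h$ of $\operatorname{tr}[F(\theta)(YY^t-\Sigma)]$ in $L^2$. The latter has variance at most $(1+\epsilon/4)\mathrm{CR}_\theta(v)$, and $\mathrm{CR}_\theta(v)\ge2/\kappa^2$. Choosing $h_0$ small proves the variance bound. □

The plug-in term in (3.1) needs only $O(m)$ matrix products and projections. The correction lends itself to simulation, but we have not analyzed the Monte Carlo error.

## 4. Discussion: Extensions and Limitations

An unknown mean in a linear subspace can be removed by passing to residual contrasts. The theorems then apply with the leverage and the Fisher information of the restricted likelihood.

The estimator also tolerates small misspecification. Suppose that the true covariance $\Sigma'$ satisfies $\delta=|\Sigma_\theta^{-1/2}\Sigma'\Sigma_\theta^{-1/2}-I|\le1/2$ for some $\theta\in\Theta_\kappa$. The $\chi^2$ divergence between the two laws is then at most $\delta^2$. A polynomial $\xi$ of degree $n$ in a Gaussian vector satisfies $(\mathrm E\xi^4)^{1/2}\le3^n\mathrm E\xi^2$ (Janson (1997, Chapter 5)). By Cauchy–Schwarz, the mean squared error of $v^t\hat\theta$ as an estimator of $v^t\theta$ increases by a factor of at most $1+3^{2\ell+2}\delta$.

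Three limitations remain. The reference matrix $\Gamma$ must be known, and $\kappa$ may grow only like a small power of $1/h$; we do not know whether the dependence on $\kappa$ can be made logarithmic. The unbiased estimate $\Sigma_{\hat\theta}$ need not be positive semidefinite. Finally, Theorem 5 concerns step functions and does not determine the semiparametric bound over smoothness classes in growing dimension.

## Appendix A. Additional Lemmas

**Lemma A.1.** *Let $\theta\in\Theta_\kappa$, $\Sigma=\Sigma_\theta$ and $v\in\mathbb R^r$. For symmetric $F$, write $\sigma^2(F)=\operatorname{Var}_\theta(Y^tFY)=2\operatorname{tr}(F\Sigma F\Sigma)$.*

*(i) As $m\to\infty$, $\Psi_mv$ converges to $F_*=\Sigma^{-1}(Vu)\Sigma^{-1}$, where $u=\frac12\mathcal I(\theta)^{-1}v$. Moreover $\sigma^2(F_*)=\mathrm{CR}_\theta(v)$.*

*(ii) $\sigma^2(\Psi_mv)-\mathrm{CR}_\theta(v)=\sigma^2(\Psi_mv-F_*)\le\kappa^2e^{-2m/\kappa^2}\mathrm{CR}_\theta(v)$.*

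*(iii) For every polynomial $w:\mathbb R^r\to\mathbb R^r$ and $z\le1/(5\kappa^2\sqrt h)$, we have $[\Psi_mw]_z\le2\kappa^2[w]_z$.*

*Proof.* (i) Since $\|\mathcal A_\theta\|\le1-\kappa^{-2}$, the limit $F_*$ exists. It satisfies $V^*F_*=v$ and $F_*=Vv+\Pi^\perp(F_*-\Sigma F_*\Sigma)$. Hence $\Pi^\perp(\Sigma F_*\Sigma)=0$, so $\Sigma F_*\Sigma=Vu$ for some $u$. Then $v=V^*F_*=2\mathcal I(\theta)u$ and $\sigma^2(F_*)=2v^tu=\mathrm{CR}_\theta(v)$.

(ii) The difference $F_*-\Psi_mv=(\Pi^\perp\mathcal A_\theta)^{m+1}F_*$ is orthogonal to $\Sigma F_*\Sigma=Vu$. This gives the equality. The inequality follows from $2\kappa^{-2}|F|^2\le\sigma^2(F)\le2|F|^2$ and the bound on $\|\mathcal A_\theta\|$.

(iii) For an operator-valued polynomial $A$, put $\|\nabla^kA\|=\sup_{|X|=1}|(\nabla^kA)X|$, and define $[A]_z$ with these norms. Leibniz's rule gives

$$\|\nabla^k(AA')\|\le\sum_i\binom ki\|\nabla^iA\|\,\|\nabla^{k-i}A'\|.$$

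Thus $[AA']_z\le[A]_z[A']_z$, also when $A'$ is vector valued. By (2.1), $\|\nabla\mathcal A_\theta\|\le2\sqrt h$ and $\|\nabla^2\mathcal A_\theta\|\le2h$. Therefore

$$[\mathcal A]_z\le1-\kappa^{-2}+2\sqrt h\,z+hz^2\le1-\tfrac12\kappa^{-2}.$$

Summing the geometric series in (2.5) proves the claim. □

**Lemma A.2.** *Consider (2.6) under (D), with $\Gamma$ corresponding to $\Xi=I$ and $\tau_a=1$. Let $\theta$ list the entries $\Xi_{ab}$, $a\le b$, on the $B$ intervals, together with $\eta_a=\tau_a^2$. Then, for all $\theta\in\mathbb R^r$,*

$$|\Gamma^{-1/2}\Sigma_\theta\Gamma^{-1/2}|^2\ge c\,(N/B)\,|\theta|^2, \tag{A.1}$$

*and $h\le CdB/N$.*

*Proof.* Write $A=\Gamma^{-1/2}\Sigma_\theta\Gamma^{-1/2}$. Divide $[0,1]$ into $N$ equal cells, and let $\Xi(k)$ be the value of $\Xi$ on cell $k$.

We use pre-averaged returns, as in Jacod et al. (2009). For component $a$ and cell $k$, subtract the mean of $N$ observations in the first third of the cell from the mean of $N$ observations in the last third. This contrast equals $\int w_{a,k}\,dX_a$ plus noise of variance $2\eta_a/N$. The weight $w_{a,k}$ is supported in the cell, takes values in $[0,1]$, and equals one on the middle third.

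Under $\Gamma$ these contrasts are independent, with variances at most $3/N$. Bessel's inequality gives

$$|A|^2\ge\frac19\sum_{a,b,k}\big(c_{abk}\Xi_{ab}(k)+2\delta_{ab}\eta_a\big)^2,\qquad c_{abk}=N\!\int w_{a,k}w_{b,k}\in[\tfrac13,1].$$

Using instead the difference of two observations in the first third of each cell, we obtain

$$|A|^2\ge\frac19\sum_{a,k}\big(c'_{ak}\Xi_{aa}(k)+2\eta_a\big)^2,\qquad0\le c'_{ak}\le\frac1{3N}\le\frac16 .$$

Since $c_{aak}-c'_{ak}\ge1/6$, the two bounds imply $|A|^2\ge c\big(\sum_k|\Xi(k)|^2+N|\eta|^2\big)$. Each of the $B$ intervals contains $N/B$ cells, so (A.1) follows.

Let $\tilde K_j=\Gamma^{-1/2}K_j\Gamma^{-1/2}$. By (A.1), their Gram matrix $Q$ satisfies $Q^{-1}\preceq C(B/N)I$. Hence

$$h=\Big\|\sum_{i,j}(Q^{-1})_{ij}\tilde K_i\tilde K_j\Big\|\le\frac{CB}N\Big\|\sum_j\tilde K_j^2\Big\| .$$

Define $R_a$ on $L^2[0,1]$ by $R_ag=(\int_0^{t_{a,i}}g)_i$. The matrix $\Gamma$ is block diagonal with blocks $\Gamma_a=R_aR_a^*+I$, so $U_a=\Gamma_a^{-1/2}R_a$ is a contraction. Let $\mathbf 1_l$ denote multiplication by the indicator of the $l$th interval.

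The matrix $\tilde K_j$ belonging to $\Xi_{ab}$ on interval $l$ has the block $U_a\mathbf 1_lU_b^*$ in position $(a,b)$, its transpose in position $(b,a)$, and zeros elsewhere. Its square is block diagonal, and the block in position $a$ is at most $U_a\mathbf 1_lU_a^*$. Summing over $l$ and $b$ gives at most $dI$. The noise parameter adds $\Gamma_a^{-2}\preceq I$. Thus $\|\sum_j\tilde K_j^2\|\le d+1$. □

**Lemma A.3.** *Use the normalization of Section 2. Let $h\le1$, $\theta\in\Theta_\kappa$ and $\Delta=V(q(Y)-\theta)$. Let $X$ be a polynomial in $Y$ of degree at most $n$, with values in $\mathbb R^p\otimes H$ for a Hilbert space $H$. Then*

$$\big(\mathrm E_\theta|\Delta X|^2\big)^{1/2}\le4(n+2)\sqrt h\,\big(\mathrm E_\theta|X|^2\big)^{1/2}.$$

*Proof.* Write $Y=\Sigma_\theta^{1/2}\xi$ with $\xi$ standard normal, and put $\tilde E_j=\Sigma_\theta^{1/2}E_j\Sigma_\theta^{1/2}$. The Gram matrix of the $\tilde E_j$ is at most $I$, and $\sum_j\tilde E_j^2\preceq hI$.

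Under the Hermite isometry (2.3) for $\xi$, multiplication by $\xi_a$ becomes $x_a+\partial/\partial x_a$. Hence $\Delta$ becomes

$$\sum_jE_j\otimes\big(x^t\tilde E_jx+2x^t\tilde E_j\nabla_x+\nabla_x^t\tilde E_j\nabla_x\big).$$

On polynomials of degree at most $n+2$, the map $\nabla_x$ has norm at most $\sqrt{n+2}$.

The first term is $(\nabla_x^2)^*$ applied to $\sum_j\tilde E_j\otimes E_jX$. This array has squared norm at most $\sum_j|E_jX|^2\le h|X|^2$, so the first term has norm at most $(n+2)\sqrt h$. The third term is its adjoint and obeys the same bound. The second has norm at most $2n\|\sum_jE_j\otimes\tilde E_j\|\le2nh$, by Cauchy–Schwarz. Adding the three bounds proves the lemma. □
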